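# An α-No-Regret Algorithm with the Best Polynomial-Time Ratio for Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fraction of the optimal reward that a polynomial-time learner can guarantee in bandits with latent linear dynamics. In this problem, binary actions drive an unknown and unobserved linear system, and the reward is bilinear in the action and the state. Sublinear regret is statistically possible, but planning requires maximizing an indefinite quadratic form over a hypercube. We give a polynomial-time algorithm with $\tilde O(\sqrt T)$ $\alpha$-regret for an explicit ratio $\alpha=\alpha_\star(\Gamma)$, where $\Gamma$ compares the possible losses of the system with its possible gains. For every bound on $\Gamma$, no larger ratio is efficiently attainable unless $\mathrm{NP}=\mathrm{RP}$. For systems with memory $H$, the threshold is $(1+o(1))/(2\ln H)$, including the leading constant.

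## 1 Introduction

We consider sequential decisions whose effects outlast the round in which they are taken. Recommending an item can create a habit or cause boredom, and promoting a product changes the later demand for other products. The state responsible for these effects is rarely observed. Choi et al. (2025) model it by a stable linear system: the learner sets $p$ binary inputs, receives a reward that is bilinear in the inputs and the hidden state, and sees nothing else. The benchmark is the best action sequence chosen in advance with knowledge of the system.

This problem has a statistical side and a computational side. For the first, Choi et al. (2025) proved a regret bound of $\tilde O(T^{2/3})$, which Hwang et al. (2026) improved to $\tilde O(\sqrt T)$. For the second, Choi et al. identified planning with indefinite quadratic optimization over a hypercube and proposed semidefinite rounding as a practical method. To our knowledge, it has remained open what fraction of the benchmark an efficient learner can guarantee.

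**Contribution.** We find the exact threshold for this fraction. Section 2 introduces the problem and its loss-to-gain ratio $\Gamma$. Section 3 defines a function $\alpha_\star$ and gives a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret against $\alpha_\star(\Gamma)$ times the benchmark. The algorithm does not know $\Gamma$. Section 4 proves that no larger ratio is efficiently attainable unless $\mathrm{NP}=\mathrm{RP}$. In particular, ordinary sublinear regret is intractable already with memory two. Section 5 describes how the threshold varies with the system. All proofs are in the appendix.

**Related work.** The closest works are those of Choi et al. (2025), who use explore-then-commit, and Hwang et al. (2026), who use optimism over blocks of actions. Both bound the ordinary regret. By our lower bound, a general guarantee of that kind cannot be obtained in time polynomial in $p$ unless $\mathrm{NP}=\mathrm{RP}$.

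We use $\alpha$-regret in the sense of Kakade et al. (2009). Their reduction from approximation algorithms, and its refinements by Garber (2017) and Hazan et al. (2018), give $O(T^{2/3})$ $\alpha$-regret under bandit feedback. They concern rewards without memory.

Our rounding comes from static quadratic programming. Nesterov (1998) obtained the ratio $2/\pi$ for positive semidefinite forms. Clipped Gaussians were used by Feige and Langberg (2006), by Charikar and Wirth (2004), and by Alon et al. (2006), who obtained an approximation factor logarithmic in the chromatic number. Briët et al. (2010) showed that finite dimension improves Nesterov's ratio by an inverse polynomial. We apply these ideas to stationary processes, and we use an improvement of the last kind to pay for exploration.

On the hardness side, Khot and O'Donnell (2009) used a projection minus a multiple of the identity to show that clipping is essentially optimal for Max-Cut-Gain under the Unique Games Conjecture. We use the same type of operator. To avoid the conjecture, we combine it with the Smooth Label Cover method of Guruswami et al. (2016) and Briët et al. (2017). We then embed the resulting static problem in a dynamical system.

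## 2 Problem setting

The latent state $x_t\in\mathbb R^d$ starts at $x_1=0$. In round $t\le T$, the learner chooses $u_t\in\{-1,1\}^p$ and observes only the reward $y_t$, where

$$y_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t .$$

The matrices $A,B,C$ are unknown. The noise variables are independent and centered, with $\operatorname{Var}(z_t)\le1$ and $\operatorname{Cov}(w_t)\preceq I$. They are allowed to vanish. The learner knows constants $\kappa>0$ and $\rho\in(0,1)$ such that, for all $k\ge0$ and $u,u'\in[-1,1]^p$,

$$|u^\top CA^kBu'|\le\kappa\rho^k,\qquad \|(CA^k)^\top u\|_2\le\kappa\rho^k. \tag{1}$$

Such constants exist whenever $A$ has spectral radius below one. We write $L=1+\kappa/(1-\rho)$.

Let $G=(G_k)_{k\ge1}$, with $G_k=CA^{k-1}B$, be the Markov parameters. We assume $G\neq0$ and write $\|\cdot\|_1$ for the sum of the absolute values of all entries. The system has *memory* $H$ if $G_k=0$ for $k>H$. With the convention $u_s=0$ outside $\{1,\dots,T\}$, a fixed action sequence has expected total reward

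$$W_G(u)=\sum_{t=1}^T\sum_{k\ge1}u_t^\top G_ku_{t-k}.$$

We set $\mathrm{OPT}_T(G)=\max_uW_G(u)$ and define the $\alpha$-regret by

$$\mathrm{Reg}_\alpha(T)=\alpha\,\mathrm{OPT}_T(G)-\mathbb E\sum_{t=1}^Ty_t .$$

Fix $\kappa$ and $\rho$. A ratio $\alpha$ is *efficiently attainable* on a class of systems if some randomized learner runs in time $\mathrm{poly}(p,d,T)$ and satisfies $\mathrm{Reg}_\alpha(T)\le\mathrm{poly}(p,d)\,T^{1-c}$ throughout the class, for a constant $c>0$.

**The stationary relaxation.** Let $\mathcal K$ be the set of autocovariance sequences $R_k=\mathbb E[g_tg_{t-k}^\top]$ of centered stationary processes in $\mathbb R^p$ whose coordinates have unit variance. Define

$$J_G(R)=\sum_{k\ge1}\langle G_k,R_k\rangle,\qquad S(G)=\sup_{R\in\mathcal K}J_G(R),\qquad \Gamma=\frac{S(-G)}{S(G)} .$$

Thus $\Gamma$ is the largest loss per round divided by the largest gain per round, over inputs with unit power in each coordinate.

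Let $\mathcal K_H$ be the set of positive semidefinite block-Toeplitz matrices $(R_{j-i})_{0\le i,j\le H}$ with $p\times p$ blocks and unit diagonal. When $G$ has memory $H$, the same formula defines $J_G$ on $\mathcal K_H$.

**Proposition 2.1.**

1. *$0\le\mathrm{OPT}_T(G)\le T\,S(G)$.*
2. *$S(G)>0$ for $G\ne0$, and $|S(G)-S(G')|\le\|G-G'\|_1$.*
3. *If $G\neq0$ has memory $H$, then $S(G)=\max_{R\in\mathcal K_H}J_G(R)$ and $1/H\le\Gamma\le H$.*

For a system with memory $H$, the quantity $S(G)$ is therefore the value of a semidefinite program of order $p(H+1)$.

## 3 Clipped Gaussian inputs for latent linear dynamics

Suppose first that $G$ is known. An optimal point of the relaxation describes a Gaussian input process, which we must convert into signs. Applying an odd function $\varphi:\mathbb R\to[-1,1]$ to each coordinate preserves part of the covariance and distorts the rest. For a standard Gaussian $Z$, these two parts have weights

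$$c_\varphi=(\mathbb E[Z\varphi(Z)])^2,\qquad e_\varphi=\mathbb E[\varphi(Z)^2]-c_\varphi .$$

The preserved part earns $c_\varphi S(G)$, and the distorted part loses at most $e_\varphi S(-G)$. This leads us to define, for $\lambda>0$,

$$\alpha_\star(\lambda)=\sup_{\varphi:\mathbb R\to[-1,1]}\ (c_\varphi-\lambda e_\varphi). \tag{2}$$

**Proposition 3.1.** *Let $b=b(\lambda)>0$ solve $\mathbb P(|Z|>b)=1/(1+\lambda)$. The supremum in (2) is attained by $\varphi_b(z)=\max\{-1,\min\{1,z/b\}\}$, and*

$$\alpha_\star(\lambda)=\frac{\lambda}{b}\,\mathbb E(|Z|-b)_+ .$$

*The function $\alpha_\star$ is positive, continuous and nonincreasing. It tends to $2/\pi$ as $\lambda\to0$, and equals $(1+o(1))/(2\ln\lambda)$ as $\lambda\to\infty$.*

> **Algorithm 1: Clipped planning**
>
> **Input:** Markov parameters $G$ with memory $H$.
>
> 1. If $G=0$, play uniform signs. Otherwise solve the programs for $S(G)$ and $S(-G)$. Let $R\in\mathcal K_H$ attain $S(G)$, and set $b=b(\Gamma)$.
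> 2. Draw $(g_{H+1},\dots,g_1)$ from $\mathcal N(0,R)$.
> 3. For $t>H+1$, draw $g_t$ from the conditional law of the first block of $\mathcal N(0,R)$, given that the other blocks equal $(g_{t-1},\dots,g_{t-H})$.
> 4. Play conditionally independent signs $u_{t,i}$ with means $\varphi_b(g_{t,i})$.

Because $R$ has finite order, the distortion cannot be entirely harmful. The planner therefore earns slightly more than (2) indicates.

**Proposition 3.2.** *Let $G\ne0$ have memory $H$, and let $\xi=1/(6p(H+1)^2)$. For every $t>H$, Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^Hu_t^\top G_ku_{t-k}\ \ge\ (1+\xi)\,\alpha_\star(\Gamma)\,S(G).$$

We now return to an unknown system. Uniform signs have expected reward zero, so exploring for a fraction $\varepsilon$ of the horizon costs a factor $1-\varepsilon$. The surplus $1+\xi$ compensates for this cost.

> **Algorithm 2: Learning with clipped planning**
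>
> **Input:** horizon $T$, truncation length $H$, fraction $\varepsilon\in(0,1/2]$.
>
> 1. Set $n=\lceil\varepsilon T\rceil$. Play independent uniform signs for $N=H+n$ rounds, or until the horizon is reached.
> 2. Set $\hat G_k=\frac1n\sum_{t=H+1}^{N}y_tu_tu_{t-k}^\top$ for $k\le H$, and $\hat G_k=0$ for $k>H$.
> 3. Run Algorithm 1 with input $\hat G$ in the remaining rounds.

**Theorem 3.3.** *Let $H\ge1$ satisfy $\sum_{k>H}\|G_k\|_1\le1/T$. Set $\xi=1/(6p(H+1)^2)$ and $\alpha=(1-\varepsilon)(1+\xi)\alpha_\star(\Gamma)$. Then Algorithm 2 satisfies*

$$\mathrm{Reg}_\alpha(T)\le22\,Lp^2H\sqrt{T/\varepsilon}+\frac{pL}{1-\rho}.$$

*In particular, the choice $\varepsilon=\xi/2$ gives*

$$\mathrm{Reg}_{\alpha_\star(\Gamma)}(T)=O\Big(Lp^{5/2}H^2\sqrt T+\frac{pL}{1-\rho}\Big).$$

By (1), one can always take $H=\lceil\ln(p^2LT)/(1-\rho)\rceil$, which gives $\tilde O(\sqrt T)$ regret. If the memory is finite and known, one can use it for $H$. The ratio $\alpha_\star(\Gamma)$ depends on neither $T$ nor the truncation.

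The algorithm solves two semidefinite programs in total and runs in time polynomial in $p$, $H$ and $T$. Appendix C treats finite precision. It also shows that the order $\sqrt T$ is necessary for every fixed $\alpha>0$, already with memory one.

## 4 Optimality of the ratio

The ratio $\alpha_\star$ came from one rounding scheme. We now show that it limits every efficient learner.

We start with a static problem. For an orthogonal projection $P$ of $\mathbb R^p$, put

$$M=(1+\lambda)P-\lambda I,\qquad Q(f)=f^\top Mf/p .$$

This form rewards the part of $f$ in the range of $P$ and penalizes the rest at rate $\lambda$. If the range contains a sign vector, the maximum of $Q$ on the cube is one. If the coordinates of every vector in the range look like a mixture of centered Gaussians, then a bounded vector faces the trade-off (2).

**Proposition 4.1.** *Fix a rational $\lambda>0$ and $\eta>0$. Given a rational orthogonal projection $P$, it is NP-hard to distinguish between the following cases:*

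- *Yes: $Q(f)=1$ for some $f\in\{-1,1\}^p$.*
- *No: $Q(f)\le\alpha_\star(\lambda)+\eta$ for all $f\in[-1,1]^p$.*

A dynamical system adds a difficulty. An oscillating input can turn the penalty in $M$ into a reward. To limit this effect, we use the Fejér weights

$$G_k=\frac{2(H+1-k)}{H(H+1)}\,\frac Mp,\qquad1\le k\le H. \tag{3}$$

With these weights, the total reward can be expressed through $Q$ evaluated at moving averages of the actions. The averages lie in the cube, and the remaining term is at most $\lambda/H$ per round.

**Theorem 4.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\kappa,\rho$, a number $\lambda>0$ and an integer $H\ge1$. No ratio*

$$\alpha>\alpha_\star(\lambda)+\frac{\alpha_\star(\lambda)+\lambda}{H}$$

*is efficiently attainable on the systems with memory $H$ and $\Gamma\le\max\{\lambda,1/H\}$. This holds even if there is no noise and the learner is given $A,B,C$.*

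Combining the two theorems gives our main result.

**Corollary 4.3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\kappa,\rho$.*

1. *For every $\lambda>0$, a ratio $\alpha$ is efficiently attainable on the systems with $\Gamma\le\lambda$ if and only if $\alpha\le\alpha_\star(\lambda)$.*
2. *On the systems with memory $H$, the supremum of the efficiently attainable ratios is $(1+o(1))/(2\ln H)$ as $H\to\infty$. For $H=2$, it is at most $3/\pi<1$.*
3. *No positive constant ratio is efficiently attainable on all systems satisfying (1).*

## 5 Influence of the problem parameters on the ratio

Table 1 evaluates the formula of Proposition 3.1. The threshold decreases slowly: when losses can be 99 times larger than gains, an efficient learner still secures about 12% of the optimum.

**Table 1.** The threshold on systems with $\Gamma\le\lambda$.

| $\lambda$ | $\to0$ | $1/9$ | $1$ | $3$ | $9$ | $99$ |
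|---|---|---|---|---|---|---|
| Clipping level $b(\lambda)$ | $0$ | $0.13$ | $0.67$ | $1.15$ | $1.64$ | $2.58$ |
| Threshold $\alpha_\star(\lambda)$ | $2/\pi$ | $0.60$ | $0.44$ | $0.32$ | $0.23$ | $0.12$ |

*Can $\Gamma$ be bounded without the relaxation?* Let $V(G)=\liminf_T\mathrm{OPT}_T(G)/T$. The ratio $\Gamma_0=V(-G)/V(G)$ compares the worst and best long-run rewards of actual sign sequences.

**Proposition 5.1.** *We have $V(G)>0$ and $1+\Gamma\le\frac\pi2(1+\Gamma_0)$. If $\mathrm{NP}\ne\mathrm{RP}$, the threshold on systems with $\Gamma_0\le\lambda$ is also $(1+o(1))/(2\ln\lambda)$ as $\lambda\to\infty$.*

## 6 Conclusion & discussions

We have determined the best ratio that an efficient learner can guarantee for each bound on the loss-to-gain ratio, and attained it with $\tilde O(\sqrt T)$ $\alpha$-regret.

Several questions remain. Our threshold in terms of memory alone is sharp only as $H\to\infty$, and we have not optimized the powers of $p$ and $H$ in the regret. The hardness result also needs many inputs. For $p=1$, Herglotz's theorem gives $S(G)=\max_\omega\sum_kG_k\cos k\omega$. Signs with means $\cos(\omega t+\Theta)$, for a maximizing $\omega$ and a uniform phase $\Theta$, then earn $S(G)/2$ per round in the long run, whatever the memory. We do not know the threshold in that case. Finally, our benchmark is open-loop, as in the earlier works. Feedback policies can also exploit the process noise, and competing with them may require a different ratio.

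## A Proof of Proposition 2.1

**Part 1.** Uniform independent signs have $\mathbb EW_G(u)=0$, so $\mathrm{OPT}_T\ge0$. Given a sign sequence $u$, let $(Z_s)_{s\in\mathbb Z}$ be independent standard Gaussians and put $g_t=T^{-1/2}\sum_{s=1}^Tu_sZ_{t-s}$. This process is stationary, its coordinates have unit variance, and $R_k=T^{-1}\sum_su_su_{s-k}^\top$. Hence $W_G(u)=TJ_G(R)\le TS(G)$.

**Part 2.** The entries of any $R\in\mathcal K$ lie in $[-1,1]$, which gives the Lipschitz bound. Suppose $G_k(i,j)\ne0$, and let $E_{ij}$ be the corresponding matrix unit. Set $R_0=I$ and $R_k=R_{-k}^\top=\pm E_{ij}/2$, with all other lags zero. The spectral density is $I$ plus a Hermitian matrix of norm at most one, so $R\in\mathcal K$. Choosing the sign gives $S(G)\ge|G_k(i,j)|/2$.

**Part 3.** Every element of $\mathcal K$ restricts to an element of $\mathcal K_H$. Conversely, take $R\in\mathcal K_H$. Deleting its first block row and column gives the same matrix as deleting its last ones. By induction, steps 2 and 3 of Algorithm 1 therefore give every window $(g_t,\dots,g_{t-H})$ the law $\mathcal N(0,R)$. The windows form a stationary Markov chain, so $R$ extends to an element of $\mathcal K$.

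Let $U$ be the matrix of order $H+1$ with diagonal entries $1$ and all other entries $-1/H$. It is positive semidefinite and Toeplitz. By the Schur product theorem,

$$R\mapsto R\circ(U\otimes\mathbf 1_p\mathbf 1_p^\top) \tag{4}$$

maps $\mathcal K_H$ into itself, where $\circ$ is the entrywise product. This map multiplies $J_G$ by $-1/H$. Thus $S(G)\ge S(-G)/H$, and likewise $S(-G)\ge S(G)/H$. ∎

## B Proof of Proposition 3.1 and Proposition 3.2

### B.1 Proof of Proposition 3.1

For $\sigma\in\mathbb R$, define

$$F(\sigma,\varphi)=\mathbb E\big[\varphi(Z)^2-(1+\lambda)(\varphi(Z)-\sigma Z)^2\big].$$

For fixed $\varphi$, the maximum is attained at $\sigma=\mathbb E[Z\varphi(Z)]$ and equals $c_\varphi-\lambda e_\varphi$. Maximizing over $\varphi$ first instead gives

$$\alpha_\star(\lambda)=\sup_{\sigma\ge0}\mathbb E\Psi(\sigma Z),\qquad\Psi(y)=\max_{|s|\le1}\big[s^2-(1+\lambda)(s-y)^2\big]. \tag{5}$$

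We have $\Psi\le1$. Also,

$$\Psi(y)=\chi(y)-(1+\lambda)y^2,\qquad\chi(y)=\max_{|s|\le1}\big[2(1+\lambda)sy-\lambda s^2\big]. \tag{6}$$

The maximizer $s(y)$ is $(1+\lambda)y/\lambda$ clipped to $[-1,1]$, and $\chi'(y)=2(1+\lambda)s(y)$. In particular, $\chi$ is $2(1+\lambda)$-Lipschitz.

For $\sigma>0$, let $b_\sigma=\lambda/((1+\lambda)\sigma)$, so that $s(\sigma z)=\varphi_{b_\sigma}(z)$. Gaussian integration by parts gives $\mathbb E[Z\varphi_b(Z)]=\mathbb P(|Z|<b)/b$. Hence

$$\frac{d}{d\sigma}\mathbb E\Psi(\sigma Z)=2(1+\lambda)\sigma\Big(\frac{1+\lambda}{\lambda}\mathbb P(|Z|<b_\sigma)-1\Big).$$

This derivative changes sign once, from positive to negative, at $b_\sigma=b(\lambda)$. So $\varphi_{b(\lambda)}$ attains (2).

Write $b=b(\lambda)$ and $q=\lambda/(1+\lambda)$, and let $\mathsf n$ be the standard Gaussian density. Then

$$c_{\varphi_b}=\frac{q^2}{b^2},\qquad\mathbb E\varphi_b(Z)^2=\frac{q-2b\,\mathsf n(b)}{b^2}+1-q .$$

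Since $(1+\lambda)q^2=\lambda q$, we obtain

$$\alpha_\star(\lambda)=\lambda\Big(\frac{2\mathsf n(b)}b-(1-q)\Big)=\frac\lambda b\,\mathbb E(|Z|-b)_+>0 .$$

By (2), $\alpha_\star$ is a supremum of affine functions with slopes in $[-1,0]$. It is therefore continuous and nonincreasing, with limit $\sup_\varphi c_\varphi=2/\pi$ at zero. As $\lambda\to\infty$, the Gaussian tail estimates give $b^2\sim2\ln\lambda$ and $\mathbb E(|Z|-b)_+\sim\mathbb P(|Z|>b)/b$. Thus $\alpha_\star(\lambda)\sim1/b^2\sim1/(2\ln\lambda)$. ∎

### B.2 Proof of Proposition 3.2

Write $S_+=S(G)$, $S_-=S(-G)$ and $m=p(H+1)\ge2$. Let $h_j$ be the coefficients of $\varphi_b$ in the orthonormal Hermite basis. Then $h_0=0$, $h_1^2=c_{\varphi_b}$ and $\sum_{j\ge2}h_j^2=e_{\varphi_b}$.

For standard Gaussians $Z,Z'$ with correlation $r$, we have $\mathbb E[\varphi_b(Z)\varphi_b(Z')]=\sum_jh_j^2r^j$. Every window of the process has law $\mathcal N(0,R)$, so

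$$\mathbb E\sum_{k=1}^Hu_t^\top G_ku_{t-k}=\sum_{j\ge1}h_j^2\,J_G(R^{\circ j}). \tag{7}$$

The first term is $c_{\varphi_b}S_+$. Every entrywise power $R^{\circ j}$ belongs to $\mathcal K_H$, so $J_G(R^{\circ j})\ge-S_-$.

We improve this bound for $j=3$. Write $R$ as the Gram matrix of unit vectors $v_1,\dots,v_m\in\mathbb R^m$. For $a\in\mathbb R^m$, the inequality $\|X\|_F^2\ge(\operatorname{tr}X)^2/m$ gives

$$a^\top R^{\circ2}a=\Big\|\sum_ia_iv_iv_i^\top\Big\|_F^2\ge\frac1m\Big(\sum_ia_i\Big)^2 .$$

Thus $R^{\circ2}\succeq\mathbf 1\mathbf 1^\top/m$, and the Schur product theorem gives $R^{\circ3}\succeq R/m$. It follows that $R^{\circ3}=R/m+(1-1/m)R'$ for some $R'\in\mathcal K_H$. Therefore

$$J_G(R^{\circ3})\ge-S_-+\frac{S_++S_-}{m}.$$

By Proposition 3.1, the right side of (7) is consequently at least

$$\alpha_\star(\Gamma)S_++\frac{h_3^2(1+\Gamma)}{m}S_+ . \tag{8}$$

Integration by parts gives

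$$\sqrt6\,h_3=\frac1b\int_{-b}^b(z^2-1)\mathsf n(z)\,dz=-2\mathsf n(b).$$

Since $1/(1+\Gamma)=\mathbb P(|Z|>b)\le e^{-b^2/2}$, we get

$$h_3^2=\frac{e^{-b^2}}{3\pi}\ge\frac1{3\pi(1+\Gamma)^2}.$$

Using $\Gamma\le H$ and $\alpha_\star\le2/\pi$, the second term of (8) is at least

$$\frac{S_+}{3\pi m(H+1)}\ge\xi\,\alpha_\star(\Gamma)S_+ .\qquad∎$$

## C Proof of Theorem 3.3

### C.1 Estimation error

The observed reward is

$$y_t=\sum_{l=1}^{t-1}u_t^\top G_lu_{t-l}+\sum_{l=1}^{t-1}u_t^\top CA^{l-1}w_{t-l}+z_t .$$

We call the first sum the *signal*. Its absolute value is at most $L$.

Fix $k\le H$ and an entry $(i,j)$. The contribution of signal lag $l$ to $\hat G_k(i,j)$ is

$$X_l=\frac1n\sum_{t=H+1}^N(u_t^\top G_lu_{t-l})\,u_{t,i}u_{t-k,j}.$$

Its mean is $G_k(i,j)$ if $l=k$, and zero otherwise. Each summand is bounded by $\kappa\rho^{l-1}$. The summands at times $t$ and $t'$ are independent unless $t-t'\in\{0,\pm k,\pm l,\pm(k-l)\}$. Hence $\operatorname{Var}(X_l)\le7\kappa^2\rho^{2(l-1)}/n$.

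For process-noise lag $l$, the corresponding summands are centered and independent given the actions. By (1), their average has second moment at most $\kappa^2\rho^{2(l-1)}/n$. The contribution of $z$ has second moment at most $1/n$. Summing over lags with Minkowski's inequality gives

$$\mathbb E|\hat G_k(i,j)-G_k(i,j)|\le\frac1{\sqrt n}\Big(\frac{(\sqrt7+1)\kappa}{1-\rho}+1\Big)\le\frac{4L}{\sqrt n}.$$

Thus $\Delta=\|\hat G-G\|_1$, which includes the truncated lags, satisfies

$$\mathbb E\Delta\le\frac{4Lp^2H}{\sqrt n}+\frac1T . \tag{9}$$

### C.2 Regret

Define

$$D(G)=\sup_\varphi\big[c_\varphi S(G)-e_\varphi S(-G)\big].$$

Then $D(G)=\alpha_\star(\Gamma)S(G)$ for $G\ne0$, and $D(0)=0$. Since $c_\varphi,e_\varphi\ge0$ and $c_\varphi+e_\varphi\le1$, Proposition 2.1 shows that $D$ is $1$-Lipschitz for $\|\cdot\|_1$. Also, $0\le D(G)\le\|G\|_1\le p^2L$.

Condition on the exploration phase and take $t>N+H$. Replacing $G$ by $\hat G$ changes the signal by at most $\Delta$. By Proposition 3.2 applied to $\hat G$, the conditional expected signal is at least

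$$(1+\xi)D(\hat G)-\Delta\ge(1+\xi)D(G)-3\Delta .$$

This bound also holds when $\hat G=0$. The exploration rounds have expected reward zero, and each of the next $H$ rounds has signal at least $-L$.

It remains to bound the process noise after exploration. For $s\ge N$, the variable $w_s$ is independent of all actions and contributes zero in expectation. For $s<N<t$, each row of $CA^{t-s-1}$ has norm at most $\kappa\rho^{t-s-1}$, so

$$\mathbb E|u_t^\top CA^{t-s-1}w_s|\le\mathbb E\|CA^{t-s-1}w_s\|_1\le p\kappa\rho^{t-s-1}.$$

These terms sum to at most $pL/(1-\rho)$.

Suppose $T\ge n+2H$. Combining the bounds gives

$$\mathbb E\sum_ty_t\ge(T-n-2H)(1+\xi)D(G)-3T\,\mathbb E\Delta-HL-\frac{pL}{1-\rho}.$$

Since $n\le\varepsilon T+1$ and $\mathrm{OPT}_T\le TS(G)$, the first term is at least $\alpha\,\mathrm{OPT}_T-6Hp^2L$. By (9),

$$\mathrm{Reg}_\alpha(T)\le12Lp^2H\sqrt{T/\varepsilon}+3+7Hp^2L+\frac{pL}{1-\rho},$$

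which implies the stated bound.

If $T<n+2H$, then $T<6H$. The regret is at most $2LT+pL/(1-\rho)$, and the bound again holds. Finally, $(1-\xi/2)(1+\xi)\ge1$ and $\mathrm{OPT}_T\ge0$ give the second assertion. ∎

### C.3 Finite precision and the dependence on $T$

The set $\mathcal K_H$ is bounded and contains, within its affine hull, a ball of inverse-polynomial radius around the identity. In polynomial time we can therefore find rational feasible points whose values $S_\pm\ge0$ are within $1/T$ of $S(\pm\hat G)$. Applying (4) if necessary ensures $S_\pm\ge S_\mp/H$.

If both values vanish, we play uniform signs. Otherwise we use $b=b(S_-/S_+)$. The proof of Proposition 3.2 then gives the value $(1+\xi)D(\hat G)-3/T$, which adds at most $3$ to the regret. The covariance of the whole Gaussian trajectory is computable by rational linear algebra, and $1/b\le H+1$. Performing the remaining computations and sampling to a sufficiently small inverse-polynomial error therefore also costs $O(1)$.

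To see that $\sqrt T$ is necessary, fix $\alpha\in(0,1]$. Take $p=d=1$, $A=0$, $B=1$, $C=\pm\theta$, no process noise, and standard Gaussian $z_t$. Set $\theta=\alpha/(2\sqrt T)$, which satisfies (1) for large $T$. Both systems have $\mathrm{OPT}_T=\theta(T-1)$.

For any learner, the two laws of the history have Kullback–Leibler divergence $2\theta^2(T-1)$. By Pinsker's inequality, their total variation distance is at most $\alpha/2$. The average of the two expected total rewards is thus at most $\theta(T-1)\alpha/2$. On one of the systems, $\mathrm{Reg}_\alpha(T)\ge\alpha^2(T-1)/(4\sqrt T)$.

## D Proof of Proposition 4.1

We use two published results.

**Smooth Label Cover** (Guruswami et al., 2016; see also Briët et al., 2017). For every $\zeta>0$ there is an integer $\tau$ such that, for every $\gamma>0$, there are integers $r,r'$ for which the following problem is NP-hard. The input is a regular graph $(\mathcal V,\mathcal E)$, with a map $\pi_{e,v}:[r]\to[r']$ for each edge $e$ and endpoint $v$. It has three properties:

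- Every fibre of every $\pi_{e,v}$ has size at most $\tau$.
- For every $v$ and all $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$.
- Every set containing a fraction $\beta$ of the vertices spans at least a fraction $\beta^2/2$ of the edges.

A labelling $\ell:\mathcal V\to[r]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$. The task is to distinguish instances where some labelling satisfies every edge from instances where every labelling satisfies less than a fraction $\zeta$.

**Normal approximation** (Chen et al., 2011, Chapter 3). If $X_i$ are independent and centered with total variance one, and $h$ is $1$-Lipschitz, then $|\mathbb Eh(\sum_iX_i)-\mathbb Eh(Z)|\le3\sum_i\mathbb E|X_i|^3$. After rescaling, for a uniform $x\in\{-1,1\}^r$ and a $K$-Lipschitz $h$,

$$|\mathbb Eh(\langle a,x\rangle)-\mathbb Eh(\|a\|_2Z)|\le3K\|a\|_\infty . \tag{10}$$

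**Construction.** Choose $\delta\in(0,1)$ with $(7+6\lambda)\delta\le\eta$. Set $\zeta=(\delta^2/16)(\delta^3/8)^2$ and take the corresponding $\tau$. Then choose $\gamma$ so that $\gamma(32\tau^2/\delta^3)^2\le\delta^2/16$.

Index the coordinates by $\mathcal V\times\{-1,1\}^r$, so that $p=2^r|\mathcal V|$. Let $\mathcal L$ be the subspace of vectors $g(v,x)=\langle a_v,x\rangle$ whose coefficients satisfy

$$\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}a_{v'}(i)\qquad\text{for all }e=\{v,v'\},\ j\in[r']. \tag{11}$$

Let $P$ be the orthogonal projection onto $\mathcal L$. Since $r$ is a constant, $P$ is a rational matrix computable in polynomial time.

**Yes case.** If $\ell$ satisfies every edge, the sign vector $f(v,x)=x_{\ell(v)}$ belongs to $\mathcal L$. Hence $Q(f)=1$.

**No case.** Let $f\in[-1,1]^p$, and let $g=Pf$ have coefficients $(a_v)$. All averages over $v$ and $x$ are uniform. We have $\mathbb E_v\|a_v\|_2^2=\mathbb Eg^2\le\mathbb Ef^2\le1$.

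We first show, by the usual decoding argument, that at most a fraction $\delta$ of the vertices have $\|a_v\|_\infty>\delta$. Suppose otherwise. By Markov's inequality, the set

$$\mathcal V'=\{v:\|a_v\|_\infty>\delta,\ \|a_v\|_2^2\le2/\delta\}$$

contains at least a fraction $\delta/2$ of the vertices. It therefore spans at least a fraction $\delta^2/8$ of the edges. For $v\in\mathcal V'$, define

$$I_v=\{i:|a_v(i)|\ge\delta/2\},\qquad I_v'=\{i:|a_v(i)|\ge\delta/(4\tau)\}.$$

Then $1\le|I_v|\le8/\delta^3$ and $|I_v'|\le32\tau^2/\delta^3$.

Call an edge $e$ *good* if each of its endpoints $v$ lies in $\mathcal V'$ and has $\pi_{e,v}$ injective on $I_v'$. By the second property, regularity and a union bound, the fraction of good edges is at least

$$\delta^2/8-\gamma(32\tau^2/\delta^3)^2\ge\delta^2/16 .$$

Take a good edge $e=\{v,v'\}$. Choose $i$ with $|a_v(i)|>\delta$, and put $j=\pi_{e,v}(i)$. The other elements of this fibre lie outside $I_v'$, so the left side of (11) has absolute value greater than $3\delta/4$. On the right side, at most one index belongs to $I'_{v'}$, and the remaining terms contribute at most $\delta/4$ in absolute value. Hence the fibre $\pi_{e,v'}^{-1}(j)$ contains an element of $I_{v'}$.

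Label each $v\in\mathcal V'$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Every good edge is satisfied with probability at least $(\delta^3/8)^2$. The expected satisfied fraction is at least $\zeta$, a contradiction.

We can now bound $Q$. Since $f-g$ is orthogonal to $g$,

$$Q(f)=\mathbb E\big[f^2-(1+\lambda)(f-g)^2\big]\le\mathbb E_v\mathbb E_x\Psi(\langle a_v,x\rangle).$$

The vertices with $\|a_v\|_\infty>\delta$ contribute at most $\delta$, because $\Psi\le1$. For any other vertex, apply (10) to the function $\chi$ in (6). The quadratic term of (6) has the same expectation under both laws. By (5),

$$\mathbb E_x\Psi(\langle a_v,x\rangle)\le\mathbb E\Psi(\|a_v\|_2Z)+6(1+\lambda)\delta\le\alpha_\star(\lambda)+6(1+\lambda)\delta .$$

Thus $Q(f)\le\alpha_\star(\lambda)+(7+6\lambda)\delta\le\alpha_\star(\lambda)+\eta$. ∎

## E Proof of Theorem 4.2 and Corollary 4.3

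### E.1 Proof of Theorem 4.2

By continuity of $\alpha_\star$, we may decrease $\lambda$ slightly and assume that it is rational. Choose $\eta>0$ and a rational $\beta$ such that

$$\frac{(H+1)(\alpha_\star(\lambda)+\eta)+\lambda}{H}\le\beta<\alpha .$$

Given an instance of Proposition 4.1, define $G$ by (3). Write $G_k=\mu_kM/p$, where the weights $\mu_k$ are nonnegative and sum to one. Put $\Lambda=\max\{1,\lambda\}$, so that $\|M\|\le\Lambda$ and $W_G(u)\le\Lambda T$.

**Realization.** Use the state $x_t=(u_{t-1},\dots,u_{t-H})$. The matrix $A$ shifts the blocks, $B$ inserts the new action, and $C=\theta[G_1\ \cdots\ G_H]$. There is no noise. Condition (1) holds for any rational constant $0<\theta\le\kappa\rho^H/\Lambda$. The total reward is $\theta W_G(u)$, and the factor $\theta$ does not affect $\Gamma$.

**Yes case.** Repeating the sign vector $f$ gives $\mathrm{OPT}_T(G)\ge T-H$. By Proposition 2.1, $S(G)\ge1$.

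To bound $S(-G)$, take a process $g_t$ with autocovariance $R\in\mathcal K$, and let

$$c_1(k)=\tfrac1p\mathbb E[g_t^\top Pg_{t-k}],\qquad c_2(k)=\tfrac1p\mathbb E[g_t^\top(I-P)g_{t-k}].$$

Both sequences are scalar autocovariances, and $c_1(0)+c_2(0)=1$. Every scalar autocovariance $c$ satisfies

$$-c(0)/H\le\sum_{k=1}^H\mu_kc(k)\le c(0).$$

The upper bound follows from $|c(k)|\le c(0)$. The lower bound says that a sum of $H+1$ consecutive terms has nonnegative variance. Therefore

$$-J_G(R)=\sum_k\mu_k\big(\lambda c_2(k)-c_1(k)\big)\le\lambda c_2(0)+\frac{c_1(0)}H\le\max\{\lambda,1/H\}. \tag{12}$$

So the system belongs to the class in the theorem.

**No case.** For any action sequence, let $\bar u_t=\frac1{H+1}\sum_{j=0}^Hu_{t-j}\in[-1,1]^p$. Expanding the quadratic forms gives

$$W_G(u)=\frac{H+1}{H}\sum_{t=1}^{T+H}Q(\bar u_t)-\frac1H\sum_{t=1}^TQ(u_t).$$

We have $Q(\bar u_t)\le\alpha_\star(\lambda)+\eta$ and $Q(u_t)\ge-\lambda$. Hence $W_G(u)\le(T+H)\beta$ for every sequence.

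**The test.** Suppose a learner efficiently attains $\alpha$. Simulate it on the constructed system, rejecting if it exceeds its time bound. Accept if its actions satisfy $W_G(u)>(T+H)\beta$. A No instance is never accepted.

On a Yes instance,

$$\mathbb EW_G(u)\ge\alpha(T-H)-\mathrm{poly}(p)\,T^{1-c}/\theta .$$

For a sufficiently large $T=\mathrm{poly}(p)$, this is at least $(T+H)\beta+(\alpha-\beta)T/2$. Since $W_G(u)\le\Lambda T$, the acceptance probability is at least the constant $(\alpha-\beta)/(2\Lambda)$. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$. The reduction constructs $A,B,C$ explicitly, so it can also give them to the learner. ∎

### E.2 Proof of Corollary 4.3

For part 1, attainability follows from Theorem 3.3 and the monotonicity of $\alpha_\star$. If $\alpha>\alpha_\star(\lambda)$, apply Theorem 4.2 with a sufficiently large constant $H\ge1/\lambda$.

For part 2, Proposition 2.1 gives $\Gamma\le H$, so $\alpha_\star(H)$ is attainable. Theorem 4.2 with $\lambda=H/\ln^2H$ bounds every attainable ratio by $\alpha_\star(H/\ln^2H)+O(1/\ln^2H)$. By Proposition 3.1, both bounds equal $(1+o(1))/(2\ln H)$. For $H=2$, letting $\lambda\to0$ in Theorem 4.2 gives the bound $\frac32\cdot\frac2\pi=3/\pi$.

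Part 3 follows from part 1, since $\alpha_\star(\lambda)\to0$ as $\lambda\to\infty$. ∎

## F Proof of Proposition 5.1

Take $R\in\mathcal K$, a stationary Gaussian process $g_t$ with this autocovariance, and an odd function $\varphi:\mathbb R\to[-1,1]$. Play conditionally independent signs with means $\varphi(g_{t,i})$. Since $\|G\|_1<\infty$, the expected reward per round converges to $\sum_jh_j^2J_G(R^{\circ j})$, as in (7), where $h_j$ are now the Hermite coefficients of $\varphi$.

Each $R^{\circ j}$ belongs to $\mathcal K$, because it is the autocovariance of the entrywise product of $j$ independent copies of the process. Taking the supremum over $R$ gives

$$V(G)\ge c_\varphi S(G)-e_\varphi S(-G).$$

The choice $\varphi=\varphi_{b(\Gamma)}$ shows that $V(G)>0$. Applying the same inequality to $-G$ with $\varphi=\operatorname{sign}$ gives

$$V(-G)\ge\tfrac2\pi S(-G)-\big(1-\tfrac2\pi\big)S(G).$$

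Since $V(G)\le S(G)$, we conclude that $\Gamma_0\ge V(-G)/S(G)\ge\frac2\pi(1+\Gamma)-1$.

The ratio $\alpha_\star(\frac\pi2(1+\lambda)-1)$ is therefore efficiently attainable when $\Gamma_0\le\lambda$. Conversely, for $H\ge1/\lambda$, the Yes instances of Appendix E have $V(G)\ge1$ and, by (12), $V(-G)\le\lambda$. The reduction uses the regret guarantee only on Yes instances, so no ratio above $\alpha_\star(\lambda)$ is efficiently attainable on this class. Both bounds equal $(1+o(1))/(2\ln\lambda)$. ∎
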